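\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Multiplying unitary random matrices\\ without unitary invariance\\
-- universal level statistics at long times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study products of independent $N\times N$ random unitary matrices whose laws
are invariant under conjugation by signed permutations. Suppose that the expected
deviations of their inverse participation ratios from $1$ have a sum which
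diverges with $N$, however slowly. We prove that the local eigenvalue statistics
of a single sample, averaged over the position on the circle, then converge to
the sine process. For identically distributed factors, most eigenvectors have
asymptotically Gaussian coordinates. It follows that Kac's walk on $SO(N)$ has
sine statistics after $M$ steps if and only if $M/N\to\infty$, although it needs
at least of order $N^2$ steps to mix. The theorem also covers ordinary and
anomalous unitary diffusion, generated by hamiltonians with i.i.d.\ symmetric
entries, at any diverging evolution time. The proof uses a symmetry of a finite
scattering matrix in place of Dyson Brownian motion.
\end{abstract}

\section{Introduction}

Universality in random matrix theory appears on two scales. The eigenvalue
density usually remembers a few parameters of the model, while the correlations
between neighbouring eigenvalues are expected to remember only its symmetry
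class. For a product of many independent unitary matrices, which describes
quantum evolution under a hamiltonian random in time, the first scale was studied
by Janik and Wieczorek \cite{JW}. For unitarily invariant hamiltonians they found
that the density depends only on the product $m_2t$ of the second moment and the
evolution time, and that it becomes flat as $m_2t\to\infty$. Two of the problems
which they left open were to describe the microscopic statistics, and to
understand what happens when the second moment does not exist.

Much is now known about the Gaussian case, which is Brownian motion on $U(N)$:
the limiting density \cite{Biane}, the convergence of its edges \cite{CDK} and
the rigidity of the eigenvalues \cite{AL}. For this process and for some other
invariant ensembles there are exact formulae for the correlations
\cite{PS,KLZF}. These works rely on unitary invariance. The basic example
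without it is Kac's walk \cite{Kac}, a product of rotations in randomly chosen
coordinate planes. It needs between order $N^2$ and order $N^2\log N$ steps to
approach Haar measure in transport distance \cite{Oliveira}; weaker notions of
mixing are studied in \cite{PSV}. For hermitian matrices the standard route to
microscopic universality goes through Dyson Brownian motion \cite{EY}. It has
been carried out for sparse matrices with $N^{\eps}$ entries per row \cite{HLY}
and for parts of the spectrum of L\'evy matrices \cite{ALY}.

The aim of this paper is to prove microscopic universality for products at long
times, with no unitary invariance and no assumption on moments, densities or
sparsity. We assume that the factors are independent and that their laws are
unchanged by permuting the basis vectors and flipping their signs. A single
number $\Gamma$, defined in (\ref{e.Gamma}), takes over the role of $m_2t$. We
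show that, if $\Gamma\to\infty$ at any rate, the level statistics averaged over
the circle are those of the sine process. The product may at this stage still be
very far from Haar distributed. After $M$ steps of Kac's walk a column has on
average at most $e^{2M/N}$ nonzero entries, and $M/N$ may grow as slowly as we
like. We do not treat bounded $\Gamma$.

The proof has three steps. First, the evolution randomizes \emph{all} initial
vectors at most times, and in particular its own eigenvectors. Second, this fact
and a relabelling symmetry determine the Green's function down to the scale of
the level spacing, so that the eigenvectors are Gaussian with the full variance.
Third, the scattering matrix seen from finitely many sites then has so many
symmetries that, up to a phase, it must be Haar distributed. The sine process is
read off from it.

Several ingredients have precedents. Backhausz and Szegedy \cite{BS} showed by a
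counting argument that almost eigenvectors of random regular graphs are Gaussian,
with a variance that may be too small. Our relabelling is similar in spirit to
the switchings of \cite{BKY}, and its macroscopic counterpart is freeness over
the diagonal \cite{ACDGM}. The idea of obtaining level statistics from a
scattering matrix comes from quantum chaos \cite{DS}. Schur complements of Haar
matrices were studied in \cite{Neretin}. The last step is modelled on the
description of infinite invariant hermitian matrices as sums of Gaussian rank one
terms \cite{OV}, and on the appearance of the sine process in that description
\cite{BO}; see also \cite{AW}.

\section{Exchangeable unitary diffusion}

For each $N$ let $U_1,\dots,U_M$ be independent random unitary $N\times N$
matrices, and put
\begin{equation}
U=U_M\cdots U_1 .
\end{equation}
Both $M$ and the laws of the factors may depend on $N$. Limits are taken as
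$N\to\infty$ unless stated otherwise. We call a random matrix $V$
\emph{exchangeable} if $QVQ^{-1}\eqd V$ for every signed permutation matrix $Q$.

The inverse participation ratio of a unitary matrix is
\[
I(V)=\frac1N\sum_{i,j}|V_{ij}|^4\le 1 .
\]
It equals $1$ exactly when $V$ is a permutation matrix with phases. Products of
such matrices have spectra made of regular polygons, so some distance from them
is needed. We measure it by
\begin{equation}\label{e.Gamma}
\Delta_k=1-\E I(U_k),\qquad \Gamma=\sum_{k=1}^M\Delta_k .
\end{equation}

Let $e^{i\theta_\alpha}$ be the eigenvalues of $U$. The spectrum seen from the
angle $\theta$ on the microscopic scale is the configuration
\[
\xi_{U,\theta}=\sum_{\alpha=1}^N\sum_{l\in\mathbb Z}
\delta_{N(\theta_\alpha-\theta+2\pi l)} .
\]
Configurations carry the vague topology. The sine process $\xi$ is the
determinantal process with kernel $\sin(\frac{x-y}2)/\pi(x-y)$, of density
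$1/2\pi$. Let $E(a)$ be the probability that it has no point in $[0,a]$. We write
$\gamma_m$ for the standard complex Gaussian law on $\C^m$ and $d_{BL}$ for the
bounded Lipschitz distance between probability measures.

\begin{theorem}\label{t.main}
Let the factors $U_k$ be independent and exchangeable, and let
$\Gamma\to\infty$. Then the following limits hold in probability.
\begin{enumerate}
\item[(i)] For every bounded continuous function $F$ of a configuration,
\[
\frac1{2\pi}\int_0^{2\pi}F(\xi_{U,\theta})\,d\theta\longrightarrow \E F(\xi).
\]
\item[(ii)] For every $a>0$, the fraction of the $N$ gaps between consecutive
eigenangles which exceed $a/N$ tends to $-2\pi E'(a)$. That is, the level
spacings follow the Gaudin law.
\item[(iii)] If the factors are also identically distributed, then for any
orthonormal eigenbasis $(\psi_\alpha)$ of $U$,
\[
\frac1N\sum_\alpha d_{BL}\Big(\frac1N\sum_i\delta_{\sqrt N(\psi_\alpha)_i},\,
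\gamma_1\Big)\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

In Kac's walk each $U_k$ is a rotation by a uniform angle in a uniformly chosen
coordinate plane. Here the condition on $\Gamma$ is sharp.

\begin{corollary}\label{c.kac}
For Kac's walk on $SO(N)$, statements (i)--(iii) hold if $M/N\to\infty$.
Otherwise (i) and (ii) fail.
\end{corollary}

Next let $U_k=e^{iX_k}$, where the $X_k$ are independent copies of a hermitian
matrix $X$. Assume that the entries of $X$ on and above the diagonal are
independent, with one common law on the diagonal and one above it, and that
$X_{12}\eqd-X_{12}\eqd\overline{X_{12}}$. Put
\[
\mu=\sum_j\E\min(|X_{1j}|^2,1),\qquad
\mu_0=(N-1)\,\E\big[|X_{12}|^2;\,|X_{12}|\le\tfrac12\big].
\]

\begin{corollary}\label{c.wigner}
In this setting, (i)--(iii) hold if $\mu\le1/128$ and $M\mu_0\to\infty$.
\end{corollary}

For example, take a zero diagonal and $X_{ij}=(t/MN)^{1/p}h_{ij}$, where $h_{ij}$
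has a fixed law with the above symmetries. Ordinary diffusion corresponds to
$p=2$ and $0<m_2=\E|h_{12}|^2<\infty$. Anomalous diffusion corresponds to $0<p<2$
and $\PP(|h_{12}|>x)\sim x^{-p}$. If $t/M\to0$, then in both cases $\mu\to0$ and
$M\mu_0$ is of order $t$. So both have sine statistics as soon as $t\to\infty$.

\section{The scattering matrix method}

We first group the factors into blocks whose entries are small.

\begin{lemma}\label{l.ipr}
If $W$ is a product, in any order, of the factors $U_k$ with $k$ in a set $J$,
then $\E I(W)\le\exp(-\sum_{k\in J}\Delta_k)+3/(N-1)$.
\end{lemma}

\begin{proof}
Let $x$ be a unit vector and $V=U_k$. Then $\|Vx\|_4\eqd\|VQx\|_4$, where $Q$ is
an independent uniform signed permutation. For independent signs,
\[
\E\Big|\sum_j\pm c_j\Big|^4\le\sum_j|c_j|^4+3\sum_{j\ne l}|c_j|^2|c_l|^2 .
\]
Take $c_j=V_{ij}x_{\pi(j)}$, average over the permutation $\pi$ and sum over $i$.
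Since $\sum_i\sum_{j\ne l}|V_{ij}|^2|V_{il}|^2=N(1-I(V))$, we get
\[
\E\|Vx\|_4^4\le(1-\Delta_k)\|x\|_4^4+\frac{3\Delta_k}{N-1}.
\]
Now iterate, starting from each basis vector.
\end{proof}

As $\Delta_k\le1$, we can cut the product into $T\to\infty$ consecutive blocks,
in each of which the $\Delta_k$ add up to at least $\sqrt\Gamma$. Thus
\begin{equation}\label{e.blocks}
U=W_T\cdots W_1,\qquad T\to\infty,\qquad \max_s\E I(W_s)\to0,
\end{equation}
with independent exchangeable $W_s$. For times $0\le s<T$ put
$P_s=W_s\cdots W_1$, with $P_0=1$.

Let $\theta$ be an independent uniform angle. Until the last part of
section~\ref{s.micro} we absorb $e^{-i\theta}$ into $W_T$, and hence into $U$.
This preserves the above properties and does not change the $P_s$. We write the
eigenvalues of $U$ as $\lambda_\alpha=e^{ix_\alpha/N}$ with
$-\pi N<x_\alpha\le\pi N$. The labels and the orthonormal eigenvectors
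$\psi_\alpha$ are chosen independently of $\theta$, with a Haar random basis in
each eigenspace. Then the joint law of all these objects is invariant under a
simultaneous permutation of the sites $1,\dots,N$. If $\varphi\ge0$, and the
random variables $Z_\alpha\ge0$ do not depend on $\theta$, then
\begin{equation}\label{e.average}
\E\sum_\alpha\varphi(x_\alpha)Z_\alpha
=\frac1{2\pi}\int_{-\pi N}^{\pi N}\varphi(x)\,dx\;\cdot\;
\E\frac1N\sum_\alpha Z_\alpha .
\end{equation}
In particular the number of $x_\alpha$ in a bounded interval is tight, and so is
$\max_\alpha|x_\alpha|^{-1}$.

We denote by $\av{\cdot}_s$ the arithmetic mean over $1\le s\le T-4$, and by
$\av{\cdot}_i$ the mean over sites. The random time $\sigma$ is uniform on
$\{1,\dots,T-4\}$ and independent of everything else.

\subsection*{The Green's function in space and time}

For $0\le r\le1$ define the $N\times N$ matrices
\begin{equation}\label{e.G}
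G(s,s')=P_s\big[(1-rU)^{-1}-\mathbf 1_{s<s'}\big]P_{s'}^* .
\end{equation}
For $r=1$ they exist almost surely. We regard $G$ as a single matrix indexed by
pairs $(s,i)$. The matrix $R=G+G^*-1$ has blocks
\begin{equation}\label{e.R}
R(s,s')=P_s\,\mathcal P_r(U)\,P_{s'}^*,\qquad
\mathcal P_r(\lambda)=\frac{1-r^2}{|1-r\lambda|^2} .
\end{equation}
Hence $R\ge0$, and $R=0$ when $r=1$.

Let $A$ be a set of pairs $(s,i)$, and let $G_A$, $R_A$ be the corresponding
principal submatrices. Since $G_A+G_A^*\ge1$, the matrix $G_A$ is invertible and
$\|G_A^{-1}\|\le2$. The \emph{scattering matrix} of $A$ is
\[
S_A=1-G_A^{-1} .
\]
It satisfies
\begin{equation}\label{e.flux}
1-S_AS_A^*=(1-S_A)R_A(1-S_A)^* .
\end{equation}
So $S_A$ is a contraction, and it is unitary for $r=1$.

\subsection*{The relabelling symmetry}

The advantage of $S_A$ over $G_A$ is that its rows and its columns can be
permuted in different ways.

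\begin{lemma}\label{l.relabel}
Let $A=\{s_1<\dots<s_q\}\times\{1,\dots,K\}$ with $q\ge2$. Let
$\pi_1,\dots,\pi_q$ be $K\times K$ permutation matrices. Then
\[
S_A\eqd(\pi_q\oplus\pi_1\oplus\dots\oplus\pi_{q-1})\;S_A\;
(\pi_1\oplus\pi_2\oplus\dots\oplus\pi_q)^{-1}.
\]
\end{lemma}

\begin{proof}
Put $V_a=P_{s_{a+1}}P_{s_a}^*$ for $a<q$, and $V_q=P_{s_1}UP_{s_q}^*$. These are
products of disjoint sets of blocks, so they are independent and exchangeable.
Let $\mathcal U$ be the $q\times q$ block matrix with $V_a$ in position $(a+1,a)$
for $a<q$, with $rV_q$ in position $(1,q)$, and with zeros elsewhere. By
(\ref{e.G}), $(1-\mathcal U)^{-1}=(G(s_a,s_b))_{a,b}$. Let $B$ be the set of
indices outside $A$. Jacobi's identity gives
$\det(1-\mathcal U_{BB})=\det(1-\mathcal U)\det G_A\ne0$, so the Schur complement
formula applies:
\[
S_A=\mathcal U_{AA}+\mathcal U_{AB}(1-\mathcal U_{BB})^{-1}\mathcal U_{BA}.
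\]
Extend $\pi_a$ by the identity and replace each $V_a$ by $\pi_aV_a\pi_a^{-1}$.
This preserves the law of $\mathcal U$. It multiplies $\mathcal U$ on the left
and on the right by the two matrices in the statement, which act trivially on
$B$.
\end{proof}

The next lemma says that, for $1-r\gg1/N$, different sites decouple and the
scattering matrix of one site is nearly a weighted cyclic shift.

\begin{lemma}\label{l.ward}
Let $r<1$. For all times $s,s'$ and sites $i\ne j$,
\begin{equation}\label{e.ward}
\E|G(s,s')_{ij}|^2\le\frac2{N(1-r)} .
\end{equation}
If $A_i=\{s_1<\dots<s_q\}\times\{i\}$ with $q\ge2$, and $b\not\equiv a+1$ modulo
$q$, then
\begin{equation}\label{e.shift}
\E|(S_{A_i})_{ba}|^2\le\frac{C_q}{N(1-r)} .
\end{equation}
\end{lemma}

\begin{proof}
Averaging over $\theta$ gives $\E\|G(s,s')\|_{HS}^2\le N/(1-r^2)$. The $N(N-1)$
off-diagonal entries have the same law, which proves (\ref{e.ward}).

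Let $A=A_1\cup A_2$. Then
\[
\zeta:=\|S_A-S_{A_1}\oplus S_{A_2}\|\le4\,\|G_A-G_{A_1}\oplus G_{A_2}\| ,
\]
so $\E\zeta^2\le C_q/N(1-r)$. The entry $(S_A)_{(b,1),(a,2)}$ has modulus at most
$\zeta$. Apply Lemma~\ref{l.relabel} with $\pi_a$ the transposition and the other
permutations trivial. As $b\not\equiv a+1$, the rows at time $s_b$ are not moved.
So this entry has the same law as $(S_A)_{(b,1),(a,1)}$, which differs from
$(S_{A_1})_{ba}$ by at most $\zeta$.
\end{proof}

\section{The microscopic properties of the diffusion}\label{s.micro}

In this section we prove Theorem~\ref{t.main}. For an $N\times m$ matrix $\Psi$
we write $\Psi_i\in\C^m$ for its rows, and $\|\Psi\|_N=N^{-1/2}\|\Psi\|_{HS}$.
Lipschitz constants and distances for such matrices refer to this norm.

\subsection*{Relaxation of all initial vectors at once}

\begin{lemma}\label{l.sample}
For all $m,b,\delta$ there are $c>0$ and $n_0$ with the following property. Let
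$n\ge n_0$, let $\Psi\in\C^{n\times m}$ have rows of length at most $b$, and let
$h$ be $1$-Lipschitz for $\|\cdot\|_n$. Let $\Pi$ be a uniform permutation
matrix, and let $\Psi'$ have independent rows drawn from the empirical law of the
rows of $\Psi$. Then
\[
\PP\big(|h(\Pi\Psi)-\E h(\Psi')|>\delta\big)\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
Maurey's inequality \cite{Maurey} states that, for a set of permutations of
measure at least $1/2$, the set of permutations at Hamming distance more than
$\eps n$ from it has measure at most $2e^{-c_0\eps^2n}$, with $c_0>0$ absolute.
Changing $\eps n$ rows changes $h$ by at most $2b\sqrt\eps$. So $h(\Pi\Psi)$ is
exponentially concentrated around its median. Its oscillation is at most $2b$, so
the median and the mean differ by $o(1)$.

Now divide the ball of radius $b$ into finitely many cells of diameter $\eps$.
The numbers of rows of $\Psi$ and of $\Psi'$ in a cell differ by at most
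$\sqrt n$ in mean. So there is a random permutation $\pi$ with
$\E\|\Psi'-\pi\Psi\|_n\le\eps+o(1)$. Applying an independent uniform permutation
to both matrices, we get $|\E h(\Pi\Psi)-\E h(\Psi')|\le\eps+o(1)$. All the
errors are uniform in $\Psi$ and $h$.
\end{proof}

We use two tests of relaxation. The first is an empirical covariance. With
$u(z)=e^{-|z|^2}$ and $\phi\in\C^N$, let
\[
D_0(\phi,V)=\av{u(\phi_i)\,u((V\phi)_i)}_i-\av{u(\phi_i)}_i\av{u((V\phi)_i)}_i .
\]
For the second, let $F$ be a smooth real function on $\C^m\times\C^m$, bounded
together with its derivatives up to third order, and let
\[
D_F(\Psi,V)=\av{F(\Psi_i,(V\Psi)_i)-\int F(\Psi_i,z)\,\gamma_m(dz)}_i .
\]
Both are Lipschitz in their first argument, uniformly in $N$ and in the unitary
$V$. Let $\Lambda_F$ be such a Lipschitz constant for $D_F$. Let $\mathcal K_b$
be the set of $\Psi$ whose rows have length at most $b$ and, as points of
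$\mathbb R^{2m}$, have empirical mean and covariance equal to those of
$\gamma_m$.

\begin{proposition}\label{p.relax}
Fix $B,\delta,m,b$ and $F$. With probability tending to one:
\begin{enumerate}
\item[(a)] every $\phi$ with $\|\phi\|_N\le B$ satisfies
$|D_0(P_s\phi,W_{s+1})|\le\delta$ for all but $\delta T$ times $s$;
\item[(b)] every $\Psi$ with $\|\Psi\|_N\le B$ satisfies
\[
|D_F(P_s\Psi,W_{s+1})|\le\delta+\Lambda_F\dist(P_s\Psi,\mathcal K_b)
\]
for all but $\delta T$ times $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D=|D_0|$ in case (a), and $D=|D_F|-\Lambda_F\dist(\cdot,\mathcal K_b)$ in
case (b), where we may assume that $\mathcal K_b$ is not empty. We claim that
there are $c,I_0>0$ such that, for large $N$,
\begin{equation}\label{e.onestep}
\PP\big(D(\Psi,\Pi^{-1}V\Pi)>\delta/2\big)\le e^{-cN}
\end{equation}
for all fixed $\Psi$ and $V$ with $\|\Psi\|_N\le B$ and $I(V)\le I_0$. Note that
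$D_0$ and $D_F$ take the same value at $(\Psi,\Pi^{-1}V\Pi)$ as at $(\Pi\Psi,V)$.
Note also that
\[
\av{|V_{ii}|}_i\le I(V)^{1/4},\qquad
\Big\langle\sum_j|V_{ij}|^3\Big\rangle_i\le I(V)^{1/2}.
\]

In case (a), choose a large $b'$. At most $NB^2/b'^2$ entries of $\phi$ have
modulus greater than $b'$. Condition on their positions in $\chi=\Pi\phi$. The
other entries are then uniformly permuted over the remaining set $J$ of sites,
and $|J|\ge N/2$. Let $\bar u$ be the mean of $u$ over these entries. Up to an
error $2B^2/b'^2$, the quantity $D_0(\chi,V)$ equals
\[
h=\frac1N\sum_{i\in J}(u(\chi_i)-\bar u)\,u((V\chi)_i),
\]
which is a $2$-Lipschitz function of $(\chi_i)_{i\in J}$. If these entries are
sampled independently, then $u(\chi_i)-\bar u$ is centred and independent of
$(V\chi)_i-V_{ii}\chi_i$. In that case $|\E h|\le b'I(V)^{1/4}$. So
(\ref{e.onestep}) follows from Lemma~\ref{l.sample}, by taking first $b'$ large
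and then $I_0$ small.

In case (b), replacing $\Psi$ by a nearest point of $\mathcal K_b$ does not
decrease $D$. So let $\Psi\in\mathcal K_b$, and sample its rows independently. In
the second argument of $F(\Psi'_i,\sum_jV_{ij}\Psi'_j)$, replace the rows one by
one by independent vectors of law $\gamma_m$, starting with $j=i$. The first
replacement changes the expectation by at most $C|V_{ii}|$. Each later one
changes it by at most $C|V_{ij}|^3$, by Taylor's formula and the equality of the
first two moments. At the end the second argument has law $\gamma_m$ and is
independent of the first. Hence $|\E D_F(\Psi',V)|\le CI(V)^{1/4}$, with $C$
depending on $F,m,b$. Lemma~\ref{l.sample} again gives (\ref{e.onestep}).

Now fix $\Psi$. By (\ref{e.onestep}) and exchangeability, the event
\[
\{I(W_{s+1})\le I_0,\quad D(P_s\Psi,W_{s+1})>\delta/2\}
\]
has probability at most $e^{-cN}$ conditionally on $W_1,\dots,W_s$. The
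probability that at least $\delta T/2$ of these events occur is therefore at most
$2^Te^{-c\delta TN/2}$. For fixed $\eps$ the ball $\|\Psi\|_N\le B$ has an
$\eps$-net with at most $e^{CN}$ points. Since $T\to\infty$, the union bound over
the net tends to zero. The $P_s$ are isometries and $D$ is Lipschitz, so for
small $\eps$ the estimate extends from the net to the ball, with $\delta$ in
place of $\delta/2$ as the bound on $D$. Finally, by (\ref{e.blocks}), with
probability tending to one fewer than $\delta T/2$ blocks have $I(W_s)>I_0$.
\end{proof}

\subsection*{The Green's function down to the level spacing}

\begin{proposition}\label{p.local}
Let $r=r_N\in[0,1)$ satisfy $N(1-r_N)\to\infty$. Fix $K$ and let
$A=\{\sigma,\sigma+1\}\times\{1,\dots,K\}$. Then $G_A\to1$ in probability.
\end{proposition}

We shall show that the local density of states $\rho_{s,i}=R(s,s)_{ii}$ is either
close to $1$ at most sites or close to $0$ at most sites, and that it cannot pass
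from the first alternative to the second as $r$ grows. Put
\[
y_{s,i}=\frac1{1+\rho_{s,i}},\qquad Y(r)=\av{y_{0,i}}_i,\qquad
\bar\rho(r)=\frac1N\tr\mathcal P_r(U)=\av{\rho_{s,i}}_i .
\]
Let $S^{s,i}$ and $R^{s,i}$ be the $5\times5$ matrices $S_A$ and $R_A$ for
$A=\{0,s,s+1,s+2,s+3\}\times\{i\}$. Let $G^{s,i}$ be the $2\times2$ matrix $G_A$
for $A=\{s,s+1\}\times\{i\}$. Define
\[
\mathcal E(r)=\Big\langle\sum_{b\not\equiv a+1}|S^{s,i}_{ba}|^2\Big\rangle_{s,i}
+\Big\langle\frac1{N^2}\sum_{i\ne j}|R(s,s+1)_{ij}|^2\Big\rangle_s .
\]
By Lemma~\ref{l.ward},
\begin{equation}\label{e.E}
\E\,\mathcal E(r)\le\frac C{N(1-r)} .
\end{equation}
Finally let $\phi=\mathcal P_r(U)^{1/2}g$, where $g$ is an independent vector of
law $\gamma_N$, and put
\[
\mathcal D(r)=\E_g\av{D_0(P_s\phi,W_{s+1})}_s ,
\]
where $\E_g$ averages over $g$ only. The next lemma is deterministic.

\begin{lemma}\label{l.dichotomy}
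For all $B,\delta>0$ there is $\eps>0$ with the following property. Suppose that
$N,T\ge1/\eps$, and that unitary matrices $W_1,\dots,W_T$ and a number $r<1$
satisfy
\[
\bar\rho\le B,\qquad \mathcal E\le\eps,\qquad\mathcal D\le\eps,\qquad Y\le0.9 .
\]
Then $Y<0.6$ and $\av{\min(1,\|G^{s,i}-1\|)}_{s,i}\le\delta$.
\end{lemma}

\begin{proof}
Take a sequence of counterexamples with $\eps\to0$. For uniformly chosen $(s,i)$
the pair $(S^{s,i},R^{s,i})$ is tight, since $\av{\tr R^{s,i}}_{s,i}\le5B$. Pass
to a subsequence along which it converges in law to a pair $(\hat S,\hat R)$. The
limit satisfies (\ref{e.flux}) and $\hat R\ge0$. Moreover $\hat S$ is a weighted
cyclic shift: its only nonzero entries are $w_a=\hat S_{a+1,a}$, with indices
modulo $5$ and $|w_a|\le1$. Let $f=w_1\cdots w_5$, and let $w'_a$ be the product
of the four weights other than $w_a$.

If $|f|<1$, then $\hat G=(1-\hat S)^{-1}$ exists,
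$\hat R=\hat G+\hat G^*-1$, and
\begin{equation}\label{e.cycle}
\hat G_{aa}=\frac1{1-f},\qquad \hat G_{a+1,a}=\frac{w_a}{1-f},\qquad
\hat G_{a,a+1}=\frac{w'_a}{1-f}.
\end{equation}
If $|f|=1$, then $\hat S$ is unitary and (\ref{e.flux}) gives
$\hat S\hat R=\hat R=\hat R\hat S^*$. In this case all entries of $\hat R$ have
the same modulus. In both cases the diagonal entries of $\hat R$ have a common
value $\rho$. Put $y=1/(1+\rho)$. It follows that
\begin{equation}\label{e.samey}
\av{|y_{s,i}-y_{0,i}|+|y_{s+1,i}-y_{0,i}|}_{s,i}\to0 .
\end{equation}

By (\ref{e.R}), the Gaussian field $(P_s\phi)_i$ has covariance $R$. Consider two
of its components $z_1,z_2$, with variances $\rho_1,\rho_2$ and covariance $c$,
and put $y_k=1/(1+\rho_k)$. Then
\[
\E_g\,u(z_1)u(z_2)=\frac1{(1+\rho_1)(1+\rho_2)-|c|^2}.
\]
This exceeds $y_1y_2$ by at least $|cy_1y_2|^2$ and by at most $\min(1,|c|^2)$.
Therefore
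\[
\mathcal D+\mathcal E+\frac1N\ \ge\
\big\langle\operatorname{cov}_i(y_{s,i},y_{s+1,i})\big\rangle_s
+\av{|R(s,s+1)_{ii}\,y_{s,i}\,y_{s+1,i}|^2}_{s,i},
\]
where $\operatorname{cov}_i$ is the empirical covariance over sites. Using
(\ref{e.samey}), we obtain in the limit
\[
0\ge\operatorname{Var}y+\E|\hat R_{23}\,y^2|^2 .
\]
So $y$ is almost surely equal to the constant $\lim Y\le0.9$, and
$\hat R_{23}=0$. As $T\to\infty$, shifting $s$ gives also
$\hat R_{34}=\hat R_{45}=0$.

If $|f|=1$, then $\hat R_{23}=0$ forces $\rho=0$ and $y=1$, which is excluded.
Hence $|f|<1$ almost surely. For $a=2,3,4$, the equation $\hat R_{a+1,a}=0$ and
(\ref{e.cycle}) give $|w_a|=|w'_a|=|f|^{1/2}$. Thus
\[
|f|\le|w_2w_3w_4|=|f|^{3/2},
\]
so $f=0$ and $w_2=w_2'=0$. Then $y=1/2$, and the block of $\hat G$ with indices
$2,3$ is the identity. So both conclusions hold far along the subsequence, which
is a contradiction.
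\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.local}]
Fix $B,\delta$ and take $\eps$ from Lemma~\ref{l.dichotomy}. The function
$\bar\rho$ is the Poisson integral of a probability measure along a uniformly
chosen radius. The weak type inequality for the radial maximal function
\cite{Garnett} gives $\PP(\sup_r\bar\rho(r)>B)\le C/B$.

Outside this event $\E_g\|\phi\|_N^2\le B$ for all $r<1$. Apply
Proposition~\ref{p.relax}(a) with parameters $B',\delta'$. Since $|D_0|\le1$, it
gives $\mathcal D(r)\le3\delta'+B/B'^2$ for all $r<1$ simultaneously. Choose
$B',\delta'$ so that this is at most $\eps$. We have found an event of
probability at least $1-C/B-o(1)$ on which, for every $r<1$,
\[
0.6\le Y(r)\le0.9\quad\text{implies}\quad\mathcal E(r)>\eps .
\]

Now $Y(0)=1/2$. Also $|\partial_r\log\mathcal P_r|\le2/(1-r)$, and so
$|Y'(r)|\le\frac1{2(1-r)}$. Hence, on the above event, $Y(r_N)>0.9$ implies
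\[
0.3\le\frac1{2\eps}\int_0^{r_N}\frac{\mathcal E(r)}{1-r}\,dr .
\]
By (\ref{e.E}) this integral has mean at most $C/N(1-r_N)$, which tends to zero.
Also $\mathcal E(r_N)\to0$ in probability. So Lemma~\ref{l.dichotomy} applies at
$r=r_N$ with probability at least $1-C/B-o(1)$. As $B$ and $\delta$ are
arbitrary, $G^{\sigma,i}\to1$ in probability for each fixed $i$. The entries of
$G_A$ between different sites tend to zero by (\ref{e.ward}).
\end{proof}

\subsection*{The eigenvectors}

Write $\psi^\sigma_\alpha=P_\sigma\psi_\alpha$. To apply
Proposition~\ref{p.relax}(b) we need two facts: no mass is carried by
exceptionally large coordinates, and nearby eigenvectors are nearly orthogonal to
each other's complex conjugates.

\begin{lemma}\label{l.ui}
We have
\[
\lim_{b\to\infty}\limsup_{N\to\infty}\;\E\frac1N\sum_{\alpha,i}
|(\psi^\sigma_\alpha)_i|^2\,\mathbf 1\{N|(\psi^\sigma_\alpha)_i|^2>b\}=0 .
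\]
\end{lemma}

\begin{proof}
It suffices to show that the expectation tends to zero along every sequence
$b=b_N\to\infty$ with $b_N\le N$. Take $r=1-\sqrt b/N$. By
Proposition~\ref{p.local}, $\rho_{\sigma,1}\to1$ in probability. This variable is
nonnegative, and averaging over $\theta$ shows that its mean is $1$. So the
convergence holds in $L^1$.

For $|x|\le\sqrt b$ we have $\mathcal P_r(e^{ix/N})\ge N/(2\sqrt b)$. Therefore
\[
Z:=\frac N{2\sqrt b}\sum_{|x_\alpha|\le\sqrt b}|(\psi^\sigma_\alpha)_1|^2\,
\mathbf 1\{N|(\psi^\sigma_\alpha)_1|^2>b\}\le\rho_{\sigma,1}.
\]
The variable $Z$ is either zero or at least $\sqrt b/2$. Hence
$\E Z\le\E[\rho_{\sigma,1};\rho_{\sigma,1}\ge\sqrt b/2]\to0$. By
(\ref{e.average}) and the symmetry between sites, $2\pi\E Z$ is the expectation
in the statement.
\end{proof}

\begin{lemma}\label{l.pseudo}
For fixed $L$,
\[
\E\sum_{|x_\alpha|,|x_\beta|\le L}
|(\psi^\sigma_\beta)^\top\psi^\sigma_\alpha|^2\to0 .
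\]
\end{lemma}

\begin{proof}
Consider the probability measure on the unit circle
\[
\nu_N=\E\frac1N\sum_{\alpha,\beta}|(\psi^\sigma_\beta)^\top\psi^\sigma_\alpha|^2\,
\delta_{\lambda_\alpha\bar\lambda_\beta}.
\]
By (\ref{e.average}), our expectation is at most
$\frac L\pi\nu_N\{|z-1|\le2L/N\}$. So it is enough to show that $\nu_N$ tends to
the uniform measure. Its $n$-th moment is $\E(V^n\bar V^n)_{11}$, where
$V=P_\sigma UP_\sigma^*$ and the bar is entrywise conjugation.

Fix $n\ge1$, put $q=2n$ and condition on $\sigma$. Group the blocks so that
$V=V_q\cdots V_1$, with each $V_a$ containing at least one block. These matrices
are independent and exchangeable. By Lemma~\ref{l.ipr}, $(V_a)_{11}\to0$ in
probability, uniformly in $\sigma$. By a \emph{word} of length $k$ we mean a
product of $k$ letters $V_a$ or $\bar V_a$ whose indices are consecutive modulo
$q$. Any word $\mathsf W$ is exchangeable and unitary, so
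$\E|\mathsf W_{12}|^2\le1/(N-1)$.

Call $k\ge1$ \emph{good} if it is not a sum of one or more numbers from
$\{q+1,2q+1,\dots\}$. We show by induction that $\mathsf W_{11}\to0$ in
probability for every word of good length $k$. This holds for $k=1$. If $k>1$ is
good, then $k\not\equiv1$ modulo $q$, so the index $a$ of the rightmost letter
differs from that of the leftmost one. Replace $V_a$ everywhere by
$\tau V_a\tau$, where
\[
\tau=1-(e_1-e_2)(e_1-e_2)^\top
\]
is the transposition of sites $1$ and $2$. The new word $\mathsf W'$ has the same
law, so $\mathsf W'_{12}\to0$. In $\mathsf W'_{12}$ the rightmost $\tau$ turns
$e_2$ into $e_1$, and every other $\tau$ stands between two letters. Expand these
by the above formula. One term is $\mathsf W_{11}$. Every other term is, up to
sign, a product of entries with indices in $\{1,2\}$ of at least two words, whose
lengths add up to $k$. One of these lengths is good, so the term tends to zero.
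This completes the induction.

The word $V^n\bar V^n$ has length $q^2$. A sum of the above kind which is
divisible by $q$ has at least $q$ terms and so exceeds $q^2$. Hence $q^2$ is
good, and all moments of $\nu_N$ of order $n\ge1$ tend to zero.
\end{proof}

\begin{proposition}\label{p.gauss}
Fix $L$ and $m\ge1$. Let $\Omega$ be the event that exactly $m$ of the $x_\alpha$
lie in $[-L,L]$. On $\Omega$, let $\Psi$ be the $N\times m$ matrix whose columns
are the corresponding vectors $\sqrt N\psi_\alpha$. Then, in probability,
\[
\mathbf 1_\Omega\;d_{BL}\Big(\frac1N\sum_i
\delta_{((P_\sigma\Psi)_i,(P_{\sigma+1}\Psi)_i)},\,\gamma_{2m}\Big)\to0 .
\]
\end{proposition}

\begin{proof}
We work on $\Omega$ and put $\Phi=P_\sigma\Psi$. We have $\Phi^*\Phi/N=1$, and
$\Phi^\top\Phi/N\to0$ by Lemma~\ref{l.pseudo}. The mean of the entries of
$\sqrt N\psi^\sigma_\alpha$ is the scalar product of $\psi^\sigma_\alpha$ with a
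fixed unit vector. The squared moduli of these means, over all $N$ eigenvectors,
add up to $1$. So $\av{\Phi_i}_i\to0$ by (\ref{e.average}). Thus the real mean
and covariance of the rows of $\Phi$ tend in probability to those of $\gamma_m$.

By Lemma~\ref{l.ui} and (\ref{e.average}), deleting the entries above a large
threshold changes $\Phi$ little in $\|\cdot\|_N$, with probability close to one.
A real affine map of the rows, close to the identity, then makes the mean and
covariance exact. Hence for every $\delta>0$,
\[
\lim_{b\to\infty}\limsup_{N\to\infty}
\PP\big(\Omega,\ \dist(P_\sigma\Psi,\mathcal K_b)>\delta\big)=0 .
\]
Proposition~\ref{p.relax}(b) holds for all matrices of norm $\sqrt m$ at once, so
it applies to $\Psi$. Since $\sigma$ is independent of $\Psi$ and of the blocks,
we get $D_F(P_\sigma\Psi,W_{\sigma+1})\to0$ in probability for every $F$.

The same is true with $\sigma-1$ in place of $\sigma$, because their laws differ
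by $O(1/T)$ in total variation. The statement for $\sigma-1$, with $F$ depending
only on its second argument, says that the empirical law of the rows of
$P_\sigma\Psi$ tends to $\gamma_m$. The statement for $\sigma$ then gives the
joint law.
\end{proof}

\subsection*{The scattering matrix on the unit circle}

Fix $K\ge2$, and put $n=2K$ and $A=\{\sigma,\sigma+1\}\times\{1,\dots,K\}$. Let
$S\in U(n)$ be the matrix $S_A$ at $r=1$. Since $R=0$ there,
\begin{equation}\label{e.cayley}
(1-S)^{-1}=G_A=\tfrac12+i\mathcal H
\end{equation}
with $\mathcal H$ hermitian. Let $v_\alpha\in\C^n$ have components
$\sqrt N(P_s\psi_\alpha)_i$, $(s,i)\in A$. Subtract (\ref{e.G}) at $r=1-L/N$ from
(\ref{e.G}) at $r=1$ and take imaginary parts. This gives
\begin{equation}\label{e.H}
\mathcal H=\operatorname{Im}G_A(r)+\sum_\alpha k(x_\alpha)\,v_\alpha v_\alpha^*,
\qquad
k(x)=\frac{\cot(x/2N)}{2N}\,\frac{(1-r)^2}{|1-re^{ix/N}|^2}.
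\end{equation}
For $L\le N/2$ and $|x|\le\pi N$ we have
$|k(x)|\le|x|^{-1}\min(1,5L^2/x^2)$.

Given the $x_\alpha$, the law of the $v_\alpha$ is unchanged if the sites
$1,\dots,K$ are replaced by a uniformly chosen $K$-tuple of distinct sites. So
Proposition~\ref{p.gauss} shows that the conditional law of the $v_\alpha$ with
$x_\alpha$ in a fixed window is asymptotically that of independent Gaussian
vectors. We can therefore couple them with vectors $g_\alpha$ of law $\gamma_n$,
independent of each other and of all the $x_\beta$, so that for fixed $L$
\[
\sum_{|x_\alpha|\le L^2}|x_\alpha|^{-1}
\|v_\alpha v_\alpha^*-g_\alpha g_\alpha^*\|\to0\quad\text{in probability}.
\]
By a diagonal argument this remains true for some sequence $L=L_N\to\infty$ with
$L_N\le N/2$, which we now fix.

The first term in (\ref{e.H}) then tends to zero by Proposition~\ref{p.local}. We
have $\frac1N\sum_\alpha|v_\alpha|^2=n$, so by (\ref{e.average}) the terms with
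$|x_\alpha|>L^2$ have total expected norm at most $Cn/L^2$. We conclude that
\begin{equation}\label{e.rep}
\mathcal H=\sum_{|x_\alpha|\le L^2}k(x_\alpha)\,g_\alpha g_\alpha^*+o(1)
\quad\text{in probability}.
\end{equation}
Moreover $xk(x)\to1$ uniformly on bounded sets.

\begin{proposition}\label{p.haar}
Let $\omega$ be uniform on $[0,2\pi]$ and independent of $S$. For fixed $n$, the
matrix $e^{i\omega/n}S$ converges in law to Haar measure on $U(n)$.
\end{proposition}

\begin{proof}
Let $S_\infty$ be a subsequential limit in law of $S$. The sum in (\ref{e.rep})
has a law invariant under conjugation by $U(n)$, and the map
$\mathcal H\mapsto S$ is Lipschitz. Hence $S_\infty$ is invariant under
conjugation.

Let $\tau$ be a $K\times K$ transposition matrix. By Lemma~\ref{l.relabel},
$S_\infty\eqd(1\oplus\tau)S_\infty(\tau\oplus1)$. Conjugating by $\tau\oplus1$,
we find
\[
S_\infty\eqd(\tau\oplus\tau)S_\infty .
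\]
The set of $V\in U(n)$ with $VS_\infty\eqd S_\infty$ is a closed subgroup. It is
normal, by the invariance under conjugation, and it contains the nonscalar matrix
$\tau\oplus\tau$. The commutators of this matrix with $U(n)$ form a nontrivial
connected subset of $SU(n)$. As $\mathfrak{su}(n)$ is simple, the subgroup
contains $SU(n)$.

In particular it contains $e^{2\pi i/n}$. So the law of $e^{i\omega/n}S_\infty$
is invariant under multiplication by all scalar phases as well as by $SU(n)$. It
is therefore Haar measure.
\end{proof}

\subsection*{The sine process}

Write the eigenvalues of $S$ as $e^{i\eta_j/n}$ with $-\pi n<\eta_j\le\pi n$. We
show that for every continuous $\varphi$ with compact support
\begin{equation}\label{e.compare}
\sum_j\varphi(\eta_j)-\sum_\alpha\varphi(x_\alpha)\to0
\end{equation}
in probability, when first $N\to\infty$ and then $n\to\infty$.

Fix $a>0$ and split the sum in (\ref{e.rep}) as
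$\mathcal H_1+\mathcal H_2+\kappa$, where
\begin{gather*}
\mathcal H_1=\sum_{|x_\alpha|\le a}k(x_\alpha)g_\alpha g_\alpha^*,\qquad
\mathcal H_2=\sum_{a<|x_\alpha|\le L^2}k(x_\alpha)(g_\alpha g_\alpha^*-1),\\
\kappa=\sum_{a<|x_\alpha|\le L^2}k(x_\alpha).
\end{gather*}
Given the $x_\alpha$, the terms of $\mathcal H_2$ are independent and centred. By
(\ref{e.average}), each entry of $\mathcal H_2$ has second moment at most
$1/\pi a$. Hence $\E\|\mathcal H_2/n\|^2\le1/\pi a$.

The entry $\mathcal H_{11}$ is, up to a constant factor, the conjugate function
of a probability measure on the circle at a uniform point. Kolmogorov's
inequality \cite{Garnett} gives $\PP(|\mathcal H_{11}|>b)\le C/b$. The laws of
$(\mathcal H_1)_{11}$ and $(\mathcal H_2)_{11}$ are also tight, with bounds
independent of $n$. By (\ref{e.rep}) the same holds for the scalar $\kappa$ as
$N\to\infty$. So $\kappa/n$ vanishes in the double limit.

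Finally, the vectors $g_\alpha/\sqrt n$ with $|x_\alpha|\le a$ become orthonormal
as $n\to\infty$. So in the double limit $\mathcal H_1/n$ is within $o(1)$, in
norm, of a hermitian matrix whose nonzero eigenvalues are the numbers
$1/x_\alpha$ with $|x_\alpha|\le a$.

By (\ref{e.cayley}), the eigenvalues of $\mathcal H/n$ are $\cot(\eta_j/2n)/2n$.
These differ from $1/\eta_j$ by at most $1/n$. Weyl's inequality now gives the
following, for any $\delta>0$. The numbers $1/\eta_j$ can be matched, within
$\delta$, to the numbers $1/x_\alpha$ with $|x_\alpha|\le a$ completed by zeros,
except on an event whose probability in the double limit is at most
$C/a\delta^2$.

Let $\varphi$ be supported in $[-a_0,a_0]$. The function $z\mapsto\varphi(1/z)$
is uniformly continuous and vanishes for $|z|<1/a_0$. If $\delta<1/(2a_0)$ and
$a>2a_0$, only the matched pairs with $|x_\alpha|\le2a_0$ contribute to
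(\ref{e.compare}), and their number is tight. Letting $a\to\infty$ and then
$\delta\to0$ proves (\ref{e.compare}).

Now let $\varphi\ge0$. Apply (\ref{e.compare}) to $\varphi(\cdot+\omega)$ and
average over $\omega\in[0,2\pi]$. The law of $\xi_{U,\theta}$ is translation
invariant. Hence
\[
\lim_{n\to\infty}\limsup_{N\to\infty}
\Big|\E e^{-\sum_\alpha\varphi(x_\alpha)}
-\E e^{-\sum_j\varphi(\eta_j+\omega)}\Big|=0 .
\]
By Proposition~\ref{p.haar}, as $N\to\infty$ the second expectation tends to the
Laplace functional of the eigenangles of a Haar matrix in $U(n)$, multiplied by
$n$. These converge to the sine process as $n\to\infty$ \cite{Mehta}. We have
proved that
\begin{equation}\label{e.annealed}
\xi_{U,\theta}\longrightarrow\xi\quad\text{in law,}
\end{equation}
where both the matrix and the angle are random.

\subsection*{A single sample and the level spacing}

From now on $U$ is again the original product, without the phase. Let $F$ be
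bounded and continuous, and let $F_\ell$ be its average over translations by
$[0,\ell]$. For each $U$, the functions $F(\xi_{U,\theta})$ and
$F_\ell(\xi_{U,\theta})$ have the same mean over $\theta$. So by
(\ref{e.annealed}),
\[
\limsup_{N\to\infty}\E\Big|\frac1{2\pi}\int_0^{2\pi}F(\xi_{U,\theta})\,d\theta
-\E F(\xi)\Big|\le\E|F_\ell(\xi)-\E F(\xi)| .
\]
The sine process is ergodic under translations \cite{Soshnikov}, so the right
hand side tends to zero as $\ell\to\infty$. This proves (i).

Let $d_1,\dots,d_N$ be the gaps multiplied by $N$. The fraction of angles
$\theta$ for which $\xi_{U,\theta}$ has no point in $[0,a]$ is
\[
\frac1{2\pi N}\sum_\alpha(d_\alpha-a)_+ .
\]
Having no point in $[0,a]$ is a continuity event for $\xi$. So by (i) this convex
function of $a$ tends in probability to the smooth function $E(a)$. Its
derivative therefore converges as well, which is (ii).

For (iii), let $\delta_\alpha\le2$ be the distance $d_{BL}$ between $\gamma_1$
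and the empirical law of the coordinates of $\sqrt N\psi^\sigma_\alpha$. By
Proposition~\ref{p.gauss}, $\sum_{|x_\alpha|\le1}\delta_\alpha\to0$ in
probability. The number of terms converges in law by (\ref{e.annealed}), and its
mean $1/\pi$ equals the mean of the limit. So it is uniformly integrable, and
(\ref{e.average}) gives $\E\frac1N\sum_\alpha\delta_\alpha\to0$.

The $\psi^\sigma_\alpha$ are eigenvectors of $P_\sigma UP_\sigma^*$, which is a
cyclic rearrangement of the product. For identically distributed factors it has
the law of $U$. The choice of eigenbasis does not matter: $\delta_\alpha$ does
not depend on the phase of the eigenvector, and by (ii) all but $o(N)$
eigenvalues are simple. This completes the proof of Theorem~\ref{t.main}.

\section{Kac's walk and anomalous diffusion}

It remains to estimate $\Gamma$ in the two examples.

\begin{proof}[Proof of Corollary~\ref{c.kac}]
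The factors are exchangeable. A plane rotation by the angle $\beta$ has
$I=1-\sin^2(2\beta)/N$. So $\Gamma=M/2N$, and Theorem~\ref{t.main} applies when
$M/N\to\infty$.

Suppose that $M\le CN$ along a subsequence. The expected fraction of coordinates
which are never rotated is $(1-2/N)^M\ge e^{-3C}$ for large $N$. Each of them
gives an eigenvalue $1$. So the expected fraction of zero gaps stays positive,
and (ii) fails. Since (i) implies (ii), so does (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.wigner}]
The factors are exchangeable, so it suffices to show that
$\Delta_k\ge\mu_0/128$. Write
\[
X=\begin{pmatrix}X_{11}&w^*\\ w&X'\end{pmatrix},\qquad
e^{isX}e_1=\begin{pmatrix}\chi(s)\\ \zeta(s)\end{pmatrix},\qquad 0\le s\le1 .
\]
Since $e^{iX}e_1$ is a unit vector,
\[
\Delta_k=\E\big(1-\|e^{iX}e_1\|_4^4\big)\ge2\,\E|\chi(1)|^2\|\zeta(1)\|^2 .
\]

For $0\le s\le1$ we have $\|(e^{isX'}-1)w\|^2\le4\,w^*\min(X'^2,1)\,w$, where the
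minimum is taken in the sense of functional calculus. By Jensen's inequality,
\[
\min(X'^2,1)_{jj}\le\min\big((X'^2)_{jj},1\big)\le\sum_l\min(|X'_{jl}|^2,1).
\]
Condition on $X_{11}$ and on the moduli $|w_j|$. The entries of $w$ are
independent, symmetric and independent of $X'$. So $w^*\min(X'^2,1)w$ has
conditional mean at most $\mu\|w\|^2$. As $\mu\le1/128$, with conditional
probability at least $1/2$ we have
\begin{equation}\label{e.slow}
\|(e^{isX'}-1)w\|\le\|w\|/4\qquad\text{for all }0\le s\le1 .
\end{equation}

Suppose that (\ref{e.slow}) holds and that $\|Xe_1\|\le1$. Then
$\operatorname{Re}\chi(s)\ge1-\frac12\|Xe_1\|^2\ge\frac12$. Duhamel's formula
\[
\zeta(1)=i\int_0^1e^{i(1-s)X'}w\,\chi(s)\,ds
\]
gives $\|\zeta(1)\|\ge\|w\|/4$. Hence
\[
\Delta_k\ge\frac1{64}\,\E\big[\|w\|^2;\,\|Xe_1\|\le1\big].
\]
The condition $\|Xe_1\|\le1$ holds if $|w_j|\le1/2$ and the squared moduli of the
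other entries of the column add up to at most $3/4$. The latter event is
independent of $w_j$ and has probability at least $1-4\mu/3\ge1/2$. Summing over
$j$, we get $\Delta_k\ge\mu_0/128$.
\end{proof}

\section{Discussion}

We have shown that a product of independent exchangeable unitary matrices has the
level statistics of the sine process once $\Gamma$ diverges. On the macroscopic
scale the universality found in \cite{JW} requires a finite second moment. On the
microscopic scale, at long times, no moment is needed, and sparse and heavy-tailed
hamiltonians give the same answer as Gaussian ones. For Kac's walk this happens
just beyond order $N$ steps, when the matrix can still be extremely sparse.

Several questions remain. First, our argument uses compactness and gives no rate,
and it averages over the angle $\theta$. Some restriction on $\theta$ is needed,
since for real factors the points $\pm1$ are special. Second, the number of
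blocks has to diverge in order to beat the entropy of the net in
Proposition~\ref{p.relax}. At a fixed evolution time, and in particular at the
critical time of \cite{JW}, the method as it stands gives nothing. For
heavy-tailed hamiltonians, localized eigenvectors may then be present. Third,
exchangeability excludes hamiltonians with a spatial structure, such as band
matrices and local quantum circuits, for which a substitute for
Lemma~\ref{l.relabel} would have to be found.

\end{document}
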